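# What Algorithm Features Buy: A Trichotomy for the Sample Complexity of Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many problem instances are needed to learn to select among $K$ algorithms? We classify the answer for every model class of vanishing Rademacher complexity. We assume only that the class contains the mean performance, so the outcomes of different algorithms on one instance may be arbitrarily dependent. With predefined algorithm features there are exactly three regimes: the number of instances is bounded, or lies between $\log\log K$ and $(\log K)^{o(1)}$, or has order $\log K$. For models with finitely many performance levels, the only possible rates are $1$, $\log\log K$ and $\log K$. With adaptive features there are two regimes: the number has order $\log K$, or lies between $K$ and $K\log K$. In both settings the regime is determined by one kind of submatrix of the model, which we call a peak. Predefined features can save a doubly exponential number of instances, or only a constant factor, and the classification tells us which.

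## 1 Introduction

Different algorithms win on different instances, and per-instance algorithm selection [2] learns from benchmark data which one to run. Methods that use only problem features often fit a separate performance model to each candidate. Methods that use algorithm features fit one model of the problem–algorithm pair [3]. Following Wu et al. [1], we call algorithm features *predefined* if they are known before training, and *adaptive* if they are embeddings inferred from performance data.

Wu et al. asked when each kind of feature is worth using, and how this depends on the number of candidates. Their bounds concern the average loss on a pair and treat all pairs as exchangeable samples, so they improve as algorithms are added. Selection on a new problem differs in two ways. Outcomes on the same instance are dependent, because they share whatever the problem features miss. Moreover, a selector takes a maximum, which is sensitive to rare errors. In the worst case, more candidates therefore never reduce the number of instances needed. The question is how fast this number grows.

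Earlier guarantees bound the pseudo-dimension of the realized performance [4], for instance by assuming that performance on every single instance is piecewise constant in the algorithm's parameters [5]. A feature model describes only the mean. In that setting standard covering arguments give $O(\log K)$ instances with predefined features and $O(K\log K)$ without, but do not say which models need that many. The closest characterizations concern bounded sets of correct answers [6] and noisy bandits [7]. We know of no earlier classification for the present problem.

A *peak* is a square matrix in which each row has its own clear winner. It is *flat* if the losing entries are all nearly equal. Our conclusions are as follows.

- **Adaptive features (Theorem 1).** If one model forms arbitrarily large peaks as the problem varies, nearly linearly many instances are needed. Otherwise the rate is $\Theta(\log K)$.
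- **Predefined features (Theorem 2).** Here the relevant peaks arise on one problem as the model varies. Without large peaks, a bounded number of instances suffices. With large flat peaks, the rate is $\Theta(\log K)$. Every other class needs $\Omega(\log\log K)$ and at most $(\log K)^{o(1)}$ instances, and exactly $\Theta(\log\log K)$ if it is finite-valued. Thus no class has a rate such as $\sqrt{\log K}$ at all small accuracies.
- **Concrete models (Section 5).** For Frobenius-norm-bounded ReLU networks of the kind studied in [1], with algorithm features of fixed dimension, the rates with no features, adaptive features and predefined features are $K\log K$, $\log K$ and $1$.

## 2 Algorithm Feature-based Models and Complexity Measures

### 2.1 Model Definition and Notation

Let $\mathcal X$ be a countable set of problem features and $\mathcal Z$ a set of algorithm features. Let $\mathcal F$ be a known class of functions $\mathcal X\times\mathcal Z\to[-1,1]$. The $K\ge2$ candidates have features $z_1,\dots,z_K$, not necessarily distinct, and we abbreviate $g(x,z_j)$ to $g(x,j)$.

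An instance is a random pair $(x,y)$ with $y\in[-2,2]^K$, where $y_j$ is the performance of algorithm $j$. The only assumption on its law is that, for some $f\in\mathcal F$,
$$\mathbf E[y_j\mid x]=f(x,j)\qquad\text{for all }j.$$
A learner receives $n$ independent instances and the feature $x$ of a new one, and chooses an algorithm $J$. Its *regret* is $\mathbf E[\max_j f(x,j)-f(x,J)]$. In the notation of [1], $n=|\mathcal S_{\mathcal P}|$ and $K=|\mathcal S_{\mathcal A}|$.

**Definition 1.** Let $n_b(K,\varepsilon)$ be the least $n$ for which some learner that is given $z_1,\dots,z_K$ has regret at most $\varepsilon$ for all features and all admissible laws. Define $n_a(K,\varepsilon)$ in the same way for learners that are not given the features.

These correspond to Model$_b$ (predefined) and Model$_a$ (adaptive) in [1]. Both are nondecreasing in $K$, since an algorithm can be duplicated together with its outcomes.

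All asymptotics are in $K$, with constants depending on $\mathcal F$ and $\varepsilon$. **Upper bounds hold for every $\varepsilon\in(0,1)$, and lower bounds for every sufficiently small $\varepsilon$.** In proofs, regret at most an absolute constant times $\varepsilon$ is enough.

### 2.2 Regular Classes and Peaks

**Definition 2.** A class of $[-1,1]$-valued functions is *regular* if its largest empirical Rademacher complexity on $m$ points tends to zero as $m\to\infty$.

**Definition 3.** An $s\times s$ matrix $M$ is a *peak* of size $s$ and height $\varepsilon$ if $M_{ii}\ge M_{ij}+\varepsilon$ for all $j\ne i$. It is *$\gamma$-flat* if all its off-diagonal entries lie within $\gamma$ of one number. We call it

- a *problem peak* if $M_{ij}=f(x_i,z_j)$ for some $f\in\mathcal F$, $x_i\in\mathcal X$ and $z_j\in\mathcal Z$;
- a *model peak* if $M_{ij}=f_i(x,z_j)$ for some $f_i\in\mathcal F$, $x\in\mathcal X$ and $z_j\in\mathcal Z$.

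The class $\mathcal F$ *has* peaks of a given kind if, for some height $\varepsilon_0>0$, they exist in every size. It has *flat* peaks of that kind if, for some height $\varepsilon_0>0$, $\gamma$-flat ones exist in every size and for every $\gamma>0$.

Flat peaks are a one-sided, real-valued relative of the star number [8].

### 2.3 Auxiliary Lemmas

Regularity is equivalent to finite fat-shattering dimension at every scale [10]. It passes to the dual class, in which points and functions exchange roles [11].

**Lemma 1 (known).** For a regular class $\mathcal G$ and $\delta\in(0,1)$, there is a constant $D$ such that on any $m$ points:

1. $\mathcal G$ has an empirical $L_2$ cover of radius $\delta$ and size at most $D$;
2. $\mathcal G$ has a sup-norm cover of radius $\delta$ consisting of at most $(2m)^D$ members of $\mathcal G$.

*Proof.* Part 1 is in [12]. For part 2 we recall the compression argument of [13, 14]; see also [15].

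By symmetrization and contraction, there is a $k$ with the following property. For each $g\in\mathcal G$ and each distribution $\mu$ on the points, some $k$-tuple of points estimates $\mathbf E_\mu|g-g'|$ within $\delta$ for all $g'\in\mathcal G$.

For each $k$-tuple, and each nonempty cell of a $\delta$-grid of values on it, fix one member of $\mathcal G$. This gives a family $\mathcal G_0$ of size at most $(3m/\delta)^k$ that approximates every $g$ within $2\delta$ in every $L_1(\mu)$. By the minimax theorem, some mixture of $\mathcal G_0$ is within $2\delta$ of $g$ at all $m$ points. By regularity of the dual class, an average of $k'$ members is within $3\delta$, where $k'$ does not depend on $m$. Replace each relevant average by a nearby member of $\mathcal G$ and rescale $\delta$. ∎

Our upper bounds are proved in a transductive *pool problem*. The learner knows $w_1,\dots,w_N\in\mathcal X$ and observes conditionally independent outcomes at $n$ uniformly random positions $I_1,\dots,I_n$. It outputs a *selector* $\pi:[N]\to[K]$. The *value* of $\pi$ is $\frac1N\sum_i f(w_i,\pi(i))$, and its *pool regret* is its shortfall from the largest possible value.

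**Lemma 2.** Suppose that on every pool of size $N$ the expected pool regret is at most $\varepsilon$. Suppose also that positions are drawn either without replacement and $N=2n$, or with replacement and $N\ge2n^2/\varepsilon$. Then $N$ instances suffice for regret $4\varepsilon$.

*Proof.* Put $N-1$ training instances and the test instance in random order. Given the resulting pool, the first $n$ training instances occupy positions drawn without replacement, and the test position is uniform among the rest. The regret is therefore at most twice the expected pool regret. In the second case the two sampling schemes differ by at most $\binom n2/N\le\varepsilon/4$ in total variation, and pool regret lies in $[0,2]$. ∎

Under either scheme, Maclaurin's inequality gives
$$\mathbf E\prod_{t=1}^n m_{I_t}\le\Big(\frac1N\sum_i m_i\Big)^n\qquad\text{for all }m_1,\dots,m_N\ge0.\tag{1}$$
So Hoeffding's moment bound applies. In particular, the empirically best member of a fixed family $\Pi$ of selectors falls short of the best value in $\Pi$, in expectation, by at most
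$$6\sqrt{\log(2|\Pi|)/n}.\tag{2}$$

The next lemma relates peaks to the maximin condition of [7].

**Lemma 3.** Let $\mathcal M\subseteq[-1,1]^K$. Suppose that no $s$ of its vectors, restricted to $s$ coordinates, form a peak of height $\varepsilon$. Then there is a random set $B\subseteq[K]$ of size at most $\lceil s^2\log(1/\varepsilon)\rceil$ such that
$$\mathbf E\max_{j\in B}u_j\ge\max_ju_j-3\varepsilon\qquad\text{for all }u\in\mathcal M.$$

*Proof.* Let $G(u)=\{j:u_j>\max u-\varepsilon\}$. Under any finitely supported distribution on $\mathcal M$, some $j$ lies in $G(u)$ with probability at least $s^{-2}$. Otherwise, draw $u^1,\dots,u^s$ independently, with maximizers $j_1,\dots,j_s$. By a union bound, with positive probability $j_t\notin G(u^i)$ for all $t\neq i$, which is a peak.

There are finitely many sets $G(u)$. The minimax theorem thus gives a distribution on $[K]$ under which each has mass at least $s^{-2}$. Let $B$ consist of independent draws from it. Then $B$ misses $G(u)$ with probability at most $\varepsilon$, so the expected loss is at most $\varepsilon+2\varepsilon$. ∎

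Two reductions are used in the lower bounds.

*Ordering.* Color each pair $i<j$ of indices of a peak by the cells of a $\gamma$-grid that contain $M_{ji}$ and $M_{ij}$. By Ramsey's theorem, every large enough peak has a principal $K\times K$ submatrix with all entries below the diagonal within $\gamma$ of some $\alpha\in[-1,1]$, and all entries above it within $\gamma$ of some $\alpha'\in[-1,1]$. We call such a peak *ordered*. A similar step appears in [9].

*Rounding.* Suppose a law on $[-2,2]^K$ has mean $\mu\in[-1,1]^K$, and $\|\mu'-\mu\|_\infty\le\gamma<1$. Mix in the point $\mu+(\mu'-\mu)/\gamma\in[-2,2]^K$ with weight $\gamma$. The mean becomes $\mu'$, and the law of $n$ instances changes by at most $n\gamma$ in total variation.

We choose $\gamma\le\min\{\varepsilon_0/2,\,1/(100n)\}$. We may then treat the off-diagonal entries as exactly $\alpha$ and $\alpha'$, with $\alpha=\alpha'$ for flat peaks. If the winner is missed with probability at least $0.26$ in this idealized problem, the true regret is at least $\varepsilon_0/4$.

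**Lemma 4.** Let $-1\le v<\beta_j\le1$ for $j\in[K]$, and let $\theta$ be uniform on $[K]$. Set $y_\theta=\beta_\theta$. Independently for $j\ne\theta$, set $y_j=\beta_j$ with probability $1/3$ and $y_j=(3v-\beta_j)/2$ otherwise, so that $y_j$ has mean $v$. If $3^n\le K-1$, every guess of $\theta$ from $n$ draws errs with probability at least $0.3$.

*Proof.* The posterior is uniform on those $j$ with $y_j=\beta_j$ in every draw. There are at least two of them with probability $1-(1-3^{-n})^{K-1}\ge1-1/e$. ∎

## 3 Sample Complexity of the Adaptive Feature-based Model

When features are hidden, the mean performance of each algorithm is an unknown member of $\mathcal H=\{f(\cdot,z):f\in\mathcal F,\ z\in\mathcal Z\}$.

**Theorem 1.** Suppose that $\mathcal H$ is regular and that $f(x,z)>f(x,z')$ for some $f,x,z,z'$.

1. If $\mathcal F$ has no problem peaks, then $n_a=\Theta(\log K)$.
2. If $\mathcal F$ has problem peaks, then $n_a=\Omega(K)$ and $n_a=O(K\log K)$. If it has flat problem peaks, then $n_a=\Theta(K\log K)$.

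*Proof. Upper bounds.* Take $N=2n$ and a sup-norm $\varepsilon$-cover of $\mathcal H$ on the pool. For $k\le K$, form a selector by choosing $k$ algorithms, assigning a cover element to each, and selecting the largest prediction. There are at most $(K(2N)^D)^k$ such selectors. For every $B$ with $|B|\le k$, one of them is within $2\varepsilon$ of $\max_{j\in B}f(w_i,j)$ at every position.

By (2), $n=O(k\log K)$ suffices to compete with the best such $B$. Taking $k=K$ gives $O(K\log K)$. If there are no problem peaks, apply Lemma 3 to the vectors $f(x,\cdot)$ and average over the pool. Some $B$ of bounded size then loses at most $3\varepsilon$, which gives $O(\log K)$. Lemma 2 completes both bounds.

*The bound $\Omega(\log K)$.* Use the single problem $x$. Give a random algorithm the feature $z$ and all others the feature $z'$, and apply Lemma 4.

*The bound $\Omega(K)$.* Let $K$ be even, take an ordered problem peak of size $K$, and let the problem be uniform on $x_1,\dots,x_K$. For each $t$, swap the features of algorithms $2t-1$ and $2t$ independently with probability $1/2$. Let outcomes equal their means.

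Only the problems $x_{2t-1}$ and $x_{2t}$ reveal swap $t$, since every other row has equal entries in these two columns. If $n\le K/8$, the swap relevant to the test problem is unrevealed with probability at least $3/4$. The winner is therefore missed with probability at least $3/8$.

*The bound $\Omega(K\log K)$.* Let $K=2m$ and take a flat problem peak of size $m+1$. Let the problem be uniform on $x_1,\dots,x_m$. The candidates are $z_1,\dots,z_m$ and $m$ copies of $z_{m+1}$, in random order. On $x_i$ use the outcomes of Lemma 4, with every $\beta_j=M_{ii}$ and with $\theta$ the position of $z_i$.

If the test problem is $x_i$, reveal the positions of the other $m-1$ winners. Then $\theta$ is uniform on $m+1$ positions, and only training instances with feature $x_i$ carry information about it. If $n\le\frac m{10}\log_3m$, Markov's inequality shows that there are at most $\log_3m$ of these with probability at least $0.9$. By Lemma 4 the winner is missed with probability at least $0.27$. ∎

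Theorem 1 also covers selection without algorithm features, the Model$_{reg}$ of [1]. Take $\mathcal Z$ to be the class of regressors, and let $\mathcal F$ consist of the single map $(x,h)\mapsto h(x)$.

Learned embeddings thus avoid a linear cost only when every set of candidates has a nearly optimal sub-portfolio of bounded size.

## 4 Sample Complexity of the Predefined Feature-based Model

We first prove one lemma for the lower bound and three for the upper bound. The first shows that dependence can hide the winner of any peak, even one whose losing entries point toward it.

**Lemma 5.** Let $K=2^L$ and $\alpha,\alpha',\beta_1,\dots,\beta_K\in[-1,1]$. Let $\mu^\theta_j$ equal $\alpha$ for $j<\theta$, $\beta_\theta$ for $j=\theta$, and $\alpha'$ for $j>\theta$. There is a random pair $(\theta,P)$, where $P$ is a law on $[-2,2]^K$ with mean $\mu^\theta$, such that every guess of $\theta$ from $n\le\log_3L$ independent draws from $P$ errs with probability at least $0.3$.

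*Proof.* Identify $[K]$ with the leaves of a complete binary tree, from left to right. Each internal node independently points to a uniformly random child. Let $\theta(u)$ be the leaf reached by following pointers from $u$, and put $\theta=\theta(\mathrm{root})$.

The pointers determine $P$ as follows. For one draw, toss at each internal node an independent coin with heads probability $1/3$. Define a vector $Y^u$ on the leaves below $u$ recursively, starting with $Y^j=\beta_j$ at a leaf. If $u$ points to $c$ and its other child is $c'$, set
$$Y^u=\begin{cases}Y^c&\text{below }c,\\ Y^{c'}&\text{below }c',\text{ on heads},\\ \tfrac12\big(3\mu^{\theta(u)}-\mu^{\theta(c')}\big)&\text{below }c',\text{ on tails}.\end{cases}$$
All entries lie in $[-2,2]$. By induction, given the pointers, the mean of $Y^u$ is $\mu^{\theta(u)}$ restricted to the leaves below $u$. Let $P$ be the law of $Y^{\mathrm{root}}$.

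Call a node *silent* if its coin shows heads in all $n$ draws. The path from the root to $\theta$ contains a silent node with probability $1-(1-3^{-n})^L\ge1-1/e$. On this event, reverse the pointer at the highest silent node $u$ of the path. This is a probability-preserving involution, and it changes $\theta$.

It does not change the data. In every draw, $Y^u$ is the concatenation of its children's vectors, whichever way $u$ points. Now consider an ancestor of $u$. Below its child off the path, the formula involves $\theta$ only through the restriction of $\mu^\theta$. That restriction is the same constant, $\alpha$ or $\alpha'$, for all leaves $\theta$ below $u$.

A guess is therefore wrong on at least one member of each pair matched by the involution. Its error probability is at least $(1-1/e)/2>0.3$. ∎

The absence of flat peaks enters only through the next lemma. It says that if no single algorithm's performance is very uncertain, then greedy selection is nearly optimal.

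**Lemma 6.** Suppose $\mathcal F$ has no flat model peaks. For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$, independent of the candidates, with the following property. Let $x\in\mathcal X$ and $B\subseteq[K]$, and let $g$ have a finitely supported distribution on $\mathcal F$. If $\operatorname{Var}g(x,j)\le\eta$ for all $j\in B$, then
$$\mathbf E\max_{j\in B}g(x,j)\le\max_{j\in B}\mathbf E\,g(x,j)+\varepsilon.$$

*Proof.* Choose $s$ and $\gamma\le\varepsilon/2$ such that there is no $\gamma$-flat model peak of size $s$ and height $\varepsilon/4$. Put $\eta=\varepsilon\gamma^3/(48s^2)$. Write $\bar g_j=\mathbf E\,g(x,j)$ and $m=\max_{j\in B}\bar g_j$, and let $j(g)$ maximize $g(x,\cdot)$ on $B$.

If the conclusion fails, then $g(x,j(g))\ge m+\varepsilon/2$ with probability at least $\varepsilon/4$. Divide $[-1,1]$ into at most $3/\gamma$ intervals of length at most $\gamma$. For one of them, $I$, the event
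$$E=\{g(x,j(g))\ge m+\varepsilon/2,\ \ \bar g_{j(g)}\in I\}$$
has probability at least $\varepsilon\gamma/12$.

Draw $g_1,\dots,g_s$ independently, each conditioned on $E$, and put $j_t=j(g_t)$. For $t\ne i$, the index $j_t$ is independent of $g_i$. Chebyshev's inequality gives
$$\Pr\big[|g_i(x,j_t)-\bar g_{j_t}|>\gamma/2\big]\le\frac{4\eta}{\gamma^2\Pr[E]}\le\frac1{s^2}.$$
With positive probability none of these $s(s-1)$ events occurs. The off-diagonal entries $g_i(x,j_t)$ then lie within $\gamma$ of the midpoint of $I$ and are at most $m+\varepsilon/4$. The diagonal entries are at least $m+\varepsilon/2$. This is the excluded peak. ∎

We use this to search a pool. Suppose each position $i$ has a nonempty shortlist $B_i\subseteq[K]$ of size at most $R$. The *shortlist regret* of a selector $\pi$ under a model $g$ is
$$\frac1N\sum_i\Big[\max_{j\in B_i}g(w_i,j)-g(w_i,\pi(i))\Big].$$
A *query* is a functional $Q(g)=\frac1N\sum_ic_i\,g(w_i,j_i)$ with $|c_i|\le1$ and $j_i\in B_i$.

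**Lemma 7.** Suppose $\mathcal F$ is regular and has no flat model peaks. There are $\tau,C>0$, depending only on $\mathcal F$ and $\varepsilon$, and a deterministic procedure with the following properties. Whatever answers it receives, it asks at most $T=\lceil C\log(2NR)\rceil$ queries and outputs at most $T$ selectors. If every answer is within $\tau$ of $Q(f)$, one of the selectors has shortlist regret at most $8\varepsilon$ under $f$.

*Proof.* Take $\eta$ from Lemma 6 and put $\kappa=\varepsilon\eta$. Let $D_2$ bound the $L_2$ covering number of $\mathcal F$ at radius $\sqrt{\kappa/2}$. Set
$$\rho=\kappa^2/(16D_2^2),\qquad\tau=\sqrt{\rho/8}\le\varepsilon.$$
Start with a sup-norm $\tau$-cover $V\subseteq\mathcal F$ on the shortlisted pairs, so that $|V|\le(2NR)^D$. While $V$ is nonempty, let $g$ be uniform on $V$, and let $j_i\in B_i$ maximize $\operatorname{Var}g(w_i,j)$. There are two cases.

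*Case 1: the average of these $N$ variances exceeds $\kappa$.* Let $u_g\in[-2,2]^N$ be the vector $(g(w_i,j_i))_i$ minus its mean over $g$. Use the inner product $\langle u,u'\rangle=\frac1N\sum_iu_iu'_i$. The covariance operator $\Sigma$ of $u_g$ has trace above $\kappa$.

Every $u_g$ is within $\sqrt{\kappa/2}$ of a fixed subspace of dimension at most $D_2$, spanned by the centered cover elements. Hence $\Sigma$ has an eigenvalue at least $\kappa/(2D_2)$. For an independent copy $h$ of $g$,
$$\mathbf E\langle u_g,u_h\rangle^2=\operatorname{tr}\Sigma^2\ge4\rho.$$
So for some $h$, the query with coefficients $c=u_h/2$ has $\operatorname{Var}Q(g)\ge\rho$.

Ask this query, clip the answer $a$ to $[-1,1]$, and delete all $g$ with $|Q(g)-a|>2\tau$. If a fraction $p$ is deleted, then $\rho\le\mathbf E(Q(g)-a)^2\le4\tau^2+4p$. Thus $p\ge\rho/8$.

*Case 2: the average is at most $\kappa$.* Lemma 6 then applies at all but an $\varepsilon$ fraction of the positions. Let $\pi(i)$ maximize $\mathbf E\,g(w_i,j)$ over $B_i$. Its shortlist regret, averaged over $g\in V$, is at most $3\varepsilon$. Output $\pi$, and delete all $g$ under which its shortlist regret is at most $6\varepsilon$. By Markov's inequality this removes at least half of $V$.

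The procedure stops within $1+(8/\rho)D\log(2NR)$ steps. If the answers are accurate, a cover element within $\tau$ of $f$ is never deleted in Case 1. It is therefore deleted in Case 2. The selector output at that step has shortlist regret at most $6\varepsilon+2\tau\le8\varepsilon$ under $f$. ∎

Fresh data for every query would cost order $\log K$ instances, while reused data may overfit. The next lemma instead lists all runs that are close to what one small batch suggests. It combines random rounding, as in replicable learning [16], with transcript counting, as in adaptive data analysis [17].

**Lemma 8.** In the setting of Lemma 7, let $h=\lfloor2T/(\varepsilon\tau\sqrt b)\rfloor$. From $b$ positions drawn with replacement, one can compute a nonempty list of at most $T(2T+1)^h$ selectors. With probability at least $1-\varepsilon$, it contains one with shortlist regret at most $8\varepsilon$ under $f$.

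*Proof.* For a query $Q$, let $\widehat Q$ be the average of $c_iy_{j_i}$ over the batch. For fixed $Q$, it has mean $Q(f)$ and variance at most $4/b$.

Draw $U_1,\dots,U_T$ independently and uniformly from $[0,1)$. Define the *ideal run* by answering the $t$-th query $Q_t$ with $\tau\lfloor Q_t(f)/\tau+U_t\rfloor$. These answers are accurate to within $\tau$. Along this run put
$$e_t=\lfloor Q_t(f)/\tau+U_t\rfloor-\lfloor\widehat Q_t/\tau+U_t\rfloor,$$
with $e_t=0$ after the run ends.

The ideal query $Q_t$ is independent of the batch and of $U_t$. For fixed reals $a,a'$ we have $\mathbf E\,|\lfloor a+U_t\rfloor-\lfloor a'+U_t\rfloor|=|a-a'|$. Therefore $\mathbf E\|e\|_1\le2T/(\tau\sqrt b)$, and $\|e\|_1\le h$ with probability at least $1-\varepsilon$.

For each $e'\in\mathbb Z^T$ with $\|e'\|_1\le h$, the learner runs the procedure, answering its $t$-th query $Q$ with $\tau(\lfloor\widehat Q/\tau+U_t\rfloor+e'_t)$. It lists all outputs, or one arbitrary selector if there are none. There are at most $(2T+1)^h$ such vectors $e'$. By induction on $t$, the choice $e'=e$ reproduces the ideal run. ∎

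We can now prove the main result. Call $\mathcal F$ *finite-valued* if all its functions take values in one finite set.

**Theorem 2.** Every regular class $\mathcal F$ satisfies exactly one of the following.

1. It has no model peaks, and $n_b=O(1)$.
2. It has model peaks but no flat model peaks, and $\Omega(\log\log K)\le n_b\le(\log K)^{o(1)}$. If it is also finite-valued, then $n_b=\Theta(\log\log K)$.
3. It has flat model peaks, and $n_b=\Theta(\log K)$.

*Proof. Lower bounds.* Concentrate the problem distribution on the point $x$ of a model peak, and use the peak's columns as candidates. An ordered peak and Lemma 5 give $\Omega(\log\log K)$. A flat peak and Lemma 4 give $\Omega(\log K)$.

*Upper bounds in cases 1 and 3.* Let $N=2n$. Given shortlists of size at most $R$, take a sup-norm $\varepsilon$-cover on the shortlisted pairs. Each cover element defines a greedy selector, and one of these has shortlist regret at most $2\varepsilon$. By Lemma 1 and (2), $n=O(\log2R)$ suffices for expected shortlist regret $3\varepsilon$.

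Taking $B_i=[K]$ proves case 3. In case 1, apply Lemma 3 at each position to the known family $\{g(w_i,\cdot):g\in\mathcal F\}$. This gives shortlists of bounded size that lose at most $3\varepsilon$ in expectation.

*Upper bound in case 2.* Fix an integer $k\ge2$, and put
$$\Lambda=\log K,\qquad b=\lceil\Lambda^{4/k}\rceil,\qquad n=kb,\qquad N=\lceil2n^2/\varepsilon\rceil.$$
Start with $B_i=[K]$. In each round $r=1,\dots,k-1$, apply Lemma 8 to a fresh batch with accuracy $\varepsilon/k$. Then replace $B_i$ by the set of choices that the listed selectors make at $i$.

Suppose $\log R\le\Lambda^{1-(r-1)/k}$ before round $r$, as holds for $r=1$. Since $\log N=O(\log\Lambda)$, we have $T=O(\Lambda^{1-(r-1)/k})$ and $h=O(\Lambda^{1-(r+1)/k})$. The logarithm of the list size is thus
$$O\big(\Lambda^{1-(r+1)/k}\log\Lambda\big)\le\Lambda^{1-r/k}$$
for large $K$. This also bounds the new $\log R$, so the induction continues.

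Each round loses at most $10\varepsilon/k$ in expected value, including its failure event. The last list has size at most $\exp(\Lambda^{1/k})$, and its best member has expected pool regret at most $10\varepsilon$. Use the last batch to choose from this list. By (2), the extra loss tends to zero. Lemma 2 gives $n_b=O(\Lambda^{8/k})$, and $k$ was arbitrary.

*Upper bound in case 2 for finite-valued classes.* We combine a halving search, in the spirit of [18], with a tournament of tests, as in [19]. Let $\Delta$ be the smallest gap between values. By Lemma 1, $\mathcal F$ has at most $(2m)^D$ restrictions to any $m$ pairs. Take $\eta$ from Lemma 6 for accuracy $\Delta/4$.

For each $x$, define a deterministic search that reads exact entries of an unknown vector $g(x,\cdot)$. Start with the set $V$ of all such vectors, and repeat the following until $V$ is empty.

- If some coordinate has variance above $\eta$ under the uniform law on $V$, read it and keep only the vectors that agree. At least an $\eta/4$ fraction is deleted.
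- Otherwise, read the coordinate with the largest mean and delete the vectors that it maximizes. By Lemma 6, at least half are deleted.

The search reads at most $T=O(\log K)$ entries. The unknown vector can be deleted only in a step of the second kind, so the largest entry read is its maximum.

Let $N=2n$. For $g,h\in\mathcal F$, let $d(g,h)$ be the fraction of pool positions at which their search transcripts differ. At such a position $i$, the first difference consists of two different values at one common coordinate $j$. Summing over the observed positions of this kind, define
$$S(g,h)=\sum\big[(y_j-h(w_i,j))^2-(y_j-g(w_i,j))^2\big]=-S(h,g).$$

Take $g=f$. Each summand equals $u^2+2u\xi$, where $u=f(w_i,j)-h(w_i,j)$ satisfies $|u|\ge\Delta$, and $\xi=y_j-f(w_i,j)$ is centered with range of length 4. Hoeffding's lemma gives
$$\mathbf E\,e^{-(u^2+2u\xi)/16}\le e^{-u^2/32}.\tag{3}$$
With $c=1-e^{-\Delta^2/32}$, inequality (1) yields $\Pr[S(f,h)\le0]\le e^{-cn\,d(f,h)}$.

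Both $S(f,h)$ and $d(f,h)$ depend on $h$ only through its values on the at most $NT$ pairs read by the searches for $f$. So, except with probability $(2NT)^De^{-c\varepsilon n}$,
$$S(f,h)>0\quad\text{for all }h\text{ with }d(f,h)>\varepsilon.\tag{4}$$
This failure probability is at most $\varepsilon$ for some $n=O(\log T)=O(\log\log K)$.

The learner chooses any $g$ that satisfies (4) in place of $f$, or an arbitrary $g$ if none does. When (4) holds, such a $g$ exists, and antisymmetry forces $d(f,g)\le\varepsilon$. At each position the learner selects the coordinate with the largest entry in the transcript of $g$. This is optimal for $f$ wherever the transcripts agree. The expected pool regret is at most $4\varepsilon$, and Lemma 2 finishes the proof. ∎

Case 1 has a concrete meaning. A bounded number of instances suffices exactly when, for each problem, the features alone yield a bounded random shortlist that is nearly optimal under every model in the class. One direction is Lemma 3. For the other, a shortlist of size $k$ misses the winner of some row of a size-$s$ peak with probability at least $1-k/s$.

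## 5 Application to Concrete Models

Let feature vectors be finitely supported rational sequences of Euclidean norm at most $1/2$, unless stated otherwise. We consider three families.

- **Networks.** ReLU networks on $[x;z]$ of fixed depth $l\ge2$ and arbitrary width, without biases and with $\|W^{(i)}\|_F\le1$ in every layer.
- **Matching.** The functions $\langle x,(I+W)z\rangle$ with $\|W\|_F\le1$.
- **Tuning.** The functions $\psi(z-\langle w,x\rangle)$ with $x\in\mathbb Q^d$, $z\in\mathbb R$ and $w\in\mathbb R^d$, for fixed $d\ge1$. Here $\psi(t)$ is $0$ for $t<0$, $1$ for $t=0$, and $-1$ for $t>0$. A parameter that is too small is slow, and one that is too large fails.

**Corollary 1.** The sample complexities are as follows.

| Model | Predefined ($n_b$) | Adaptive ($n_a$) |
|---|---|---|
| Networks, $z$ of fixed dimension | $O(1)$ | $\Theta(\log K)$ |
| Networks, $z$ of unrestricted dimension | $\Theta(\log K)$ | $\Theta(\log K)$ |
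| Matching | $\Theta(\log K)$ | $\Theta(K\log K)$ |
| Tuning | $\Theta(\log\log K)$ | $\Omega(K)$ and $O(K\log K)$ |

If each algorithm instead has its own unrelated network on $x$, the sample complexity is $\Theta(K\log K)$.

*Proof. Networks.* The Rademacher complexity on $m$ points is $O(\sqrt{l/m})$ [20]. The same holds for $\mathcal H$, since a fixed $z$ can be absorbed into one constant input coordinate without increasing the norm.

The networks are 1-Lipschitz, so the features in a model peak of height $\varepsilon$ are $\varepsilon$-separated. This bounds its size in fixed dimension. In unrestricted dimension, $f_i(x,z)=\max\{\langle e_i,z\rangle,0\}$ and $z_j=e_j/2$ give flat model peaks. The same construction on $x$ gives flat problem peaks for unrelated networks.

Let $W_z$ be the block of the first layer that acts on $z$. In a problem peak of height $\varepsilon$, the vectors $W_zz_j$ are $\varepsilon$-separated. At most $16/\varepsilon^2$ singular values of $W_z$ exceed $\varepsilon/4$. These vectors therefore lie within $\varepsilon/4$ of a unit ball of bounded dimension, which bounds their number.

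*Matching.* Both $\mathcal F$ and $\mathcal H$ are affine in a parameter bounded in Hilbert norm, and so are regular. Take $z_j=e_j/2$ for $j\ge1$. Then $W=0$ and $x_i=e_i/2$ give flat problem peaks, while $x=e_0/2$ and $W_i=e_0e_i^{\top}$ give flat model peaks.

*Tuning.* Both classes have polynomially many patterns on $m$ points, and so are regular. Taking the thresholds $\langle w,x\rangle$ equal to distinct values $z_i$ gives peaks of both kinds. In a model peak with features $z_1<z_2<z_3$, the row won by $z_2$ must read $(0,1,-1)$. Hence no model peak of size at least three is $\gamma$-flat for $\gamma<1/2$.

Theorems 1 and 2 now give every entry. ∎

The $\log\log K$ lower bound for tuning uses a single problem and depends on correlated outcomes. If outcomes on that problem were independent across algorithms, least squares would need only $O(1)$ instances. Indeed, at most four mean vectors differ from the true one on exactly $m$ distinct features. By (3), each fits at least as well as the truth with probability at most $e^{-nm/32}$, and the sum over $m$ tends to zero as $n$ grows.

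## 6 Conclusion

The value of algorithm features is governed by two kinds of peak. Problem peaks measure how many candidates are needed to serve all problems. Adaptive features pay nearly linearly for them, while predefined features do not. Model peaks measure how many candidates could be the best on one problem. Predefined features pay $\log K$ for these when losing candidates give no hint of the winner, and far less when they do.

Two gaps remain. For infinite-valued classes in the middle regime, we have not determined whether $(\log K)^{o(1)}$ can always be improved to $O(\log\log K)$. For adaptive features with only non-flat problem peaks, our bounds differ by a factor of $\log K$. The results also assume a correctly specified mean and outcomes for every candidate on each training instance, and they do not address computation or the dependence on $\varepsilon$.

## References

[1] X. Wu, Y. Zhong, J. Wu, Y. Huang, S. Wu, and K. C. Tan, "Unlock the power of algorithm features: A generalization analysis for algorithm selection," arXiv:2405.11349, 2024.

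[2] J. R. Rice, "The algorithm selection problem," *Advances in Computers*, 1976.

[3] A. Tornede, M. Wever, and E. Hüllermeier, "Extreme algorithm selection with dyadic feature representation," arXiv:2001.10741, 2020.

[4] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM J. Comput.*, 2017.

[5] M.-F. Balcan, T. Sandholm, and E. Vitercik, "Generalization in portfolio-based algorithm selection," *AAAI*, 2021.

[6] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, "PAC learning with multiple correct answers," arXiv:2611.05133, 2026.

[7] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," *ALT*, 2025.

[8] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, 2015.

[9] G. Li, P. Kamath, D. J. Foster, and N. Srebro, "Understanding the eluder dimension," *NeurIPS*, 2022.

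[10] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, 1997.

[11] P. Kleer and H. Simon, "Primal and dual combinatorial dimensions," *Discrete Appl. Math.*, 2023.

[12] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, 2003.

[13] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *J. ACM*, 2016.

[14] S. Hanneke, A. Kontorovich, and M. Sadigurschi, "Sample compression for real-valued learners," *ALT*, 2019.

[15] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

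[18] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," *COLT*, 1995.

[19] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[20] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," *COLT*, 2018.
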